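# Nonparametric Regression for Panel Data When the Measurement Error Distribution Is Unknown: Known-Error Rates From Two Waves Under Endpoint Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study marginal nonparametric regression for panel data when a bounded predictor is observed with independent additive error. The error distribution is common to all waves and has mean zero and bounded variance, but is otherwise unknown. There are no replicates or validation data, the response may be binary, and the within-cluster dependence is arbitrary. The regression function and the predictor densities have $s$ derivatives on a common unknown interval. At one endpoint, the densities vanish to a given order, possibly zero, and both the regression function and the between-wave density ratio have nonzero slope. We also need either a condition at the other endpoint or a condition weaker than strict monotonicity. Under these assumptions, and for $s$ large enough ($s\ge3$ if the densities do not vanish at the endpoint), two waves suffice to attain the minimax rates for a *known* error distribution in the interior of the interval. One estimator does so simultaneously for normal, gamma, Laplace and uniform errors, among others, and it is consistent for every error distribution in the model. With ordinary smooth errors and more derivatives, the error variance is estimated at the root-$n$ rate. In contrast, pooling the waves can destroy identifiability.

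KEY WORDS: Clustered data; Deconvolution; Errors in variables; Instrumental variables; Minimax rate; Minimum distance; Panel data; Volterra equation.

*Short title.* Panel Regression With Unknown Measurement Error

## 1 INTRODUCTION

Correcting a nonparametric regression for measurement error usually requires outside information about the error. Deconvolution kernel estimators (Fan and Truong, 1993) need its whole distribution. SIMEX (Cook and Stefanski, 1994) needs its variance and is usually based on normality. Many longitudinal studies provide neither. In their analysis of hospitalization and CD4 count, Lin and Carroll (2000) had no validation sample and no replicates, so they repeated the analysis at assumed values of the error variance.

The same paper contains an observation that suggests another approach. Even if the regression of the response $Y$ on the true predictor $X$ is common to all waves of a panel, its regression on the mismeasured predictor $W$ is not, because the distribution of $X$ changes between waves. Lin and Carroll showed that this discrepancy inflates the variance of a pooled SIMEX estimator, and they avoided the inflation by fitting the waves separately. But the discrepancy is caused by the error, and so it carries information about the error. We ask how much.

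Existing methods for an unknown error distribution do not answer this question. Schennach (2004) and Delaigle, Hall and Meister (2008) use replicates, and later waves are not replicates because $X$ changes. Schennach (2007) and Hu and Schennach (2008) use instruments under support or completeness conditions that a wave label cannot meet. The two-sample method of Carroll, Chen and Hu (2010) needs injectivity conditions that fail for a binary response and a single continuous predictor. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) need no side information, but their regression error is independent of $X$, which excludes binary responses. Delaigle and Hall (2016) assume that the error is symmetric and that the law of $X$ has no symmetric factor.

The closest work is that of Evdokimov and Zeleneev (2024). They exploit the same discrepancy, with a possibly discrete instrument in the role of the wave, and they allow nonclassical errors. Their result is a small-error approximation: it recovers the regression function up to the third or fourth power of the error standard deviation. Wilhelm (2019) uses the discrepancy to test whether measurement error is present. We know of no earlier minimax theory for this problem when the error is of fixed size.

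We obtain two main results. Both assume a bounded predictor, a common error distribution, and the smoothness, endpoint and shape conditions of Section 2.

**The Regression Function**

One estimator, which is not told the error distribution, attains the rates that are optimal when that distribution is known. For a regression function with $s$ derivatives, its squared error is of order $n^{-2s/(2s+2\beta+1)}$ under ordinary smooth errors of order $\beta$. Under every error distribution in the model it is at most of order $(\log\log n/\log n)^{2s}$, and this is optimal for normal errors. Two waves are enough.

**The Measurement Error Variance**

If the errors are ordinary smooth and $s$ is large enough, the error variance and all smooth moments $E\psi(X)$ and $E\{Y\psi(X)\}$ are estimated at the root-$n$ rate. A validation study of size $n$ would give the same rate.

Section 2 states the model. Section 3 defines the estimator and gives upper and lower bounds. Section 4 shows that identifiability can fail if the waves are pooled or if the predictor has no endpoint. Section 5 discusses limitations. All proofs are in the Appendix.

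## 2 THE MODEL

We observe $n$ independent and identically distributed clusters $\{(Y_{ij},W_{ij}):j=1,\dots,m\}$, where $m\ge2$ is fixed. For each wave $j$,

$$W_{ij}=X_{ij}+U_{ij},\qquad E(Y_{ij}\mid X_{ij},U_{ij})=\theta(X_{ij}),\qquad E(Y_{ij}^2\mid X_{ij},U_{ij})\le B. \tag{1}$$

Here $B>1$ is a constant, and any known link function has been absorbed into $\theta$. The error $U_{ij}$ is independent of $X_{ij}$. Its distribution does not depend on $j$ and has mean zero, variance at most $B$, and characteristic function $\phi$. Model (1) is purely marginal: responses, predictors and errors from different waves may depend on one another in any way.

Let $f_j$ be the density of $X_{ij}$. Write $f=f_1$ and $(f_2,\dots,f_m)^T=rf$, so that $r$ is the vector of density ratios. Fix integers $a\ge1$ and $s\ge2a+1$. We assume the following.

**(C1)** The densities vanish outside an unknown interval $[x_0,x_1]$ of length at most $B$. On this interval $f$, $r$ and $\theta$ have $s$ continuous derivatives, with $C^s$ norms at most $B$.

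**(C2)** $f^{(l)}(x_0)=f^{(l)}(x_1)=0$ for $0\le l\le a-2$. Each of $f^{(a-1)}(x_0)$, $|\theta'(x_0)|$ and $|r'(x_0)|$ is at least $1/B$.

We also assume one of two further conditions.

**(C3a)** $|f^{(a-1)}(x_1)|\ge1/B$ and $|\theta(x_1)-\theta(x_0)|+|r(x_1)-r(x_0)|\ge1/B$.

**(C3b)** $|\theta(x)-\theta(x_0)|$ and $|r(x)-r(x_0)|$ are at least $(x-x_0)/B$ on $[x_0,x_1]$.

We call $(\theta,f_1,\dots,f_m,\phi)$ a *structure*. Let $\mathcal C_1$ be the class of structures satisfying (C1), (C2) and (C3a), and let $\mathcal C_2$ be the class satisfying (C1), (C2) and (C3b). The symbol $\mathcal C$ denotes either class.

When $a=1$, the class $\mathcal C_1$ covers the usual design densities that are bounded away from zero on an interval. It places no restriction on the shape of $\theta$ between the endpoints. The class $\mathcal C_2$ allows the density to fade out smoothly at $x_1$. In exchange, $\theta$ and $r$ must not return to their initial values. Given (C2), this holds for a larger $B$ if $\theta$ is monotone and the waves have monotone likelihood ratios. The two endpoints can be interchanged by changing the sign of $W$.

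## 3 ESTIMATION WHEN THE ERROR DISTRIBUTION IS UNKNOWN

### 3.1 The Minimum Distance Estimator

Write $G^{\rm ft}(t)=\int e^{itx}G(x)\,dx$. Collect the functions $f_j$ and $\theta f_j$ in the vector

$$M=(M_0,M_1,M_2,M_3)=f\cdot(1,\ \theta,\ r,\ \theta r),$$

which is zero outside $[x_0,x_1]$. By (1), the entries of $\Phi=\phi M^{\rm ft}$ are $E(e^{itW_{ij}})$ and $E(Y_{ij}e^{itW_{ij}})$. Let $\Phi_n$ be the corresponding vector of sample means, computed separately for each wave. Define

$$\|\Psi\|_*^2=\sup_{\Omega\ge1}\ \Omega^{-1}\int_{-\Omega}^{\Omega}|\Psi(t)|^2dt.$$

The estimator $(\hat\theta,\hat f_1,\dots,\hat f_m,\hat\phi)$ is a structure in $\mathcal C$ that minimizes

$$\|\Phi_n-\phi M^{\rm ft}\|_*+\Big|n^{-1}\sum_{i=1}^nW_{i1}-\int xf(x)\,dx\Big| \tag{2}$$

to within $n^{-1/2}$. The functions $\phi M^{\rm ft}$ lie in the separable space $L^2$, so a measurable choice can be made from a countable subset of $\mathcal C$. We extend $\hat\theta$ by constants outside the fitted support. The estimator has no bandwidth and makes no use of the within-cluster correlation.

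The reason it works can be seen by comparing two structures, with vectors $M$ and $\tilde M$, that fit equally well. Both error distributions cancel from the expression $f*\tilde M-\tilde f*M$, which must therefore be small. This is the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong and Kailath, 1995). Near the endpoint it gives $\tilde M\approx k*M$ for some signed measure $k$.

Blurring by $k$ would make the regressions differ between waves, which is the discrepancy noted by Lin and Carroll. Since the second structure also has a common regression, $k$ must be close to a point mass. The main task is to prove this with no loss of accuracy and to carry it across the whole support.

### 3.2 Asymptotic Theory for $\hat\theta$

For fixed $\varepsilon>0$ we use the loss

$$L(\hat\theta,\theta)=\int_{x_0+\varepsilon}^{x_1-\varepsilon}\{\hat\theta(x)-\theta(x)\}^2f^2(x)\,dx.$$

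Let $\underline\phi(\Omega)$ be the largest $c\ge0$ such that, for every $|t|\le\Omega$, we have $|\phi|\ge c$ on at least half of the interval $[t-1,t+1]$. This is at least $\min_{|t|\le\Omega+1}|\phi(t)|$, and it stays positive when $\phi$ has isolated zeros. We call the error *ordinary smooth of order* $\beta\ge0$ if $\underline\phi(\Omega)\ge c\,\Omega^{-\beta}$ for some $c>0$ and all $\Omega\ge1$.

**Theorem 1.** *Assume (1), let $s\ge2a+1$, and let the true structure belong to the class $\mathcal C$ used in (2). There is a constant $C$, depending only on $(m,s,a,B,\varepsilon)$, for which the following hold when $n\ge3$.*

*(1) For every error distribution,*

$$E\,L(\hat\theta,\theta)\le C\inf_{\Omega\ge1}\Big\{\Omega^{-2s}+\frac{\Omega}{n\,\underline\phi^2(\Omega)}\Big\}. \tag{3}$$

*In particular, the risk is $O\{n^{-2s/(2s+2\beta+1)}\}$ for ordinary smooth errors of order $\beta$.*

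*(2) For every error distribution, $E\,L(\hat\theta,\theta)\le C(\log\log n/\log n)^{2s}$.*

*(3) Within $\mathcal C$, the $m$ bivariate distributions of $(Y_{ij},W_{ij})$ determine $M$ and the error distribution.*

The proof is in Appendix A.3. The right side of (3) is the usual bound for a deconvolution estimator that knows $\phi$ and uses the best bandwidth $1/\Omega$. Part (2) uses analytic continuation, following Meister (2007) and Gassiat et al. (2022), who obtained this rate in other deconvolution models.

### 3.3 Comparison With a Known Error Distribution

Say that the error has *regular tails* if, outside a bounded set, it has a smooth density $g$, possibly zero, such that $|g^{(l)}(u+v)|\le C_lg(u)$ for all $l\ge0$, all $|v|\le1$ and all large $|u|$.

**Theorem 2.** *Let $\varepsilon\le1/4$, and let $B$ exceed a constant that depends on $(m,s,a)$. Suppose that the error distribution is fixed and known, the responses are binary, and the waves are independent. Let $\mathcal R_n$ be the minimax risk over the structures in $\mathcal C$ with this error distribution. Then, for some $c>0$ and all large $n$:*

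*(1) $\mathcal R_n\ge c\,n^{-2s/(2s+2\beta+1)}$ if $|\phi(t)|=O(|t|^{-\beta})$ and the error has regular tails;*

*(2) $\mathcal R_n\ge c\,(\log\log n/\log n)^{2s}$ if the error is normal with positive variance.*

The proof, in Appendix A.4, adapts standard constructions to our classes. Together, Theorems 1 and 2 are the main result. The bounds match for gamma errors of any shape $\beta$, Laplace errors ($\beta=2$), uniform errors ($\beta=1$), normal errors, and no error at all ($\beta=0$). In each case, knowledge of the error distribution could reduce the worst-case risk by at most a constant factor.

### 3.4 Estimation of the Measurement Error Variance

Let $\hat\sigma_u^2$ be the sample variance of the $W_{i1}$ minus the variance of the density $\hat f_1$.

**Theorem 3.** *In addition to the assumptions of Theorem 1, suppose that the error is ordinary smooth of order $\beta$ and that $s>2a+\beta+3/2$.*

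*(1) With the supremum taken over all $\psi$ with $\|\psi\|_{C^s(\mathbb R)}\le1$,*

$$E\sup_\psi\Big|\int\psi\,(\hat M-M)\Big|^2=O(n^{-1}).$$

*(2) If $E(U_{ij}^4)<\infty$, then $E(\hat\sigma_u^2-\sigma_u^2)^2=O(n^{-1})$, where $\sigma_u^2={\rm var}(U_{ij})$.*

The proof is in Appendix A.5. Arguments that begin at an endpoint often give slow rates, because few observations lie near the endpoint. Theorem 3 shows that this need not happen here. For example, with Laplace errors and $a=1$, six derivatives give the parametric rate.

## 4 THE ROLES OF THE WAVES AND OF THE ENDPOINT

Call the average of the $m$ distributions of $(Y_{ij},W_{ij})$ the *pooled distribution*.

**Theorem 4.** *Let the response be binary.*

*(1) For $a=1$, $m=2$ and $B$ large, $\mathcal C_1\cap\mathcal C_2$ contains two structures with different regression functions and the same pooled distribution.*

*(2) If the predictor may be supported on the whole line, then for every $m$ there are two structures with different regression functions and the same distribution of the data. Both have logistic $\theta$, smooth densities, and strictly increasing ratios $f_{j+1}/f_j$.*

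The examples are in Appendix A.6. With a known error variance, Lin and Carroll found that pooling inflates the asymptotic variance by a constant factor. By part (1), pooling can lose identifiability when the error distribution is unknown. Part (2) shows that smoothness and monotonicity cannot replace a restriction on the support.

## 5 DISCUSSION

Under the conditions of Section 2, the differences between the naive regressions of two waves contain enough information to correct for measurement error at the known-error rate. Since only marginal distributions are used, the results also apply to independent samples from two populations that share a regression function and a measuring instrument.

The conditions are substantive. The waves must share the regression function, the error distribution and the support, and the support must be bounded. Some separation between the waves is necessary, and our constants deteriorate as it shrinks. The estimator adapts to the error distribution, but it takes $s$, $a$, $B$ and the choice of class as given. Criterion (2) is not convex, and we have not studied its computation or its finite-sample performance.

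Our optimality statements concern rates, in the worst case over the within-cluster dependence. They do not determine the best constant, or how much could be gained by modeling a particular correlation structure.

## Appendix A THEORY FOR THE MINIMUM DISTANCE ESTIMATOR

In A.1–A.3, positive constants $c$ and $C$ depend only on $(m,s,a,B,\varepsilon)$. In A.4 and A.5 they may also depend on the error distribution. We write $D$ for the distributional derivative, $\delta_x$ for a point mass, and $e_0=(1,0,0,0)$.

### A.1 Two Norms

For $\Omega\ge2$ define

$$\omega_\Omega(t)=\Omega^{-\min\{s,\,(|t|/\Omega-1)_+\}},\qquad [G]_\Omega=\|\omega_\Omega G^{\rm ft}\|_2,\qquad \|G\|_{-q}=\|(1+|t|)^{-q}G^{\rm ft}\|_2.$$

The weight equals $1$ for $|t|\le\Omega$ and $\Omega^{-s}$ for $|t|\ge(s+1)\Omega$. Also $\omega_\Omega(t+u)/\omega_\Omega(t)\le\Omega^{\min(s,|u|/\Omega)}$. By convexity this ratio is at most $1+|u|$ when $|u|\le\Omega$. It is at most $(1+|u|)^s$ for all $u$.

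**Lemma 1.** *Let $[\cdot]$ denote either $[\cdot]_\Omega$ or $\|\cdot\|_{-s}$. The following hold for $G\in L^2$, uniformly in $\Omega$. "Bounded support" means support in an interval of length at most $C$.*

*(1) $\|G\|_{-s}\le[G]\le C\|G\|_2$, and $[\mu*G]\le\|\mu\|_{TV}[G]$ for finite measures $\mu$. If $w$ has bounded support, then $[wG]\le C\|w\|_{C^s}[G]$.*

*(2) If $G$ has bounded support and has $C^s$ norm at most $C$ on each side of some point, then $\|G\|_2\le C([G]_\Omega+\Omega^{-s})$.*

*(3) Let $S\subset\mathbb R$ meet every interval of length 2 in measure at least 1. Let $\omega$ be $\omega_\Omega$ or $(1+|t|)^{-q}$, where $0\le q\le s$. If $G$ has bounded support, then $\|\omega G^{\rm ft}\|_2\le C\|\omega G^{\rm ft}\|_{L^2(S)}$.*

*Proof.* (1) Only the last assertion needs proof. For $\|\cdot\|_{-s}$ it follows from duality and Leibniz's rule. For $[\cdot]_\Omega$, a smooth frequency cutoff gives $w=w_1+w_2$, with $w_1^{\rm ft}$ supported in $[-\Omega,\Omega]$ and $\|w_2\|_\infty\le C\Omega^{-s}\|w\|_{C^s}$. Since $s\ge3$, we have $\int(1+|u|)|w_1^{\rm ft}(u)|\,du\le C\|w\|_{C^s}$. Minkowski's inequality now bounds $[w_1G]_\Omega$. For $w_2G$, use $\Omega^{-s}\|G\|_2\le C[G]_\Omega$.

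(2) Place the point at 0 and integrate by parts $s$ times. This expresses $G^{\rm ft}$ as a linear combination of $t^{-1},\dots,t^{-s}$ plus a remainder whose $L^2$ norm on $|t|\ge\Omega/2$ is $O(\Omega^{-s})$. By scaling and finite dimensionality, the norm of the linear combination on $|t|\ge\Omega$ is at most $C$ times its norm on $\Omega/2\le|t|\le\Omega$.

(3) For $\omega=1$ this is the Logvinenko–Sereda theorem (Kovrijkine, 2001). Let $\varphi\ge0$ be the transform of a nonzero smooth function supported in $[-1,1]$. Since $\omega(t+u)\le(1+|u|)^s\omega(t)$, we have $c\,\omega\le\omega*\varphi\le C\omega$. Apply the theorem to $(\omega*\varphi)G^{\rm ft}$, which is the transform of a function with bounded support. ∎

### A.2 The Stability Inequality

Take two structures in the same class $\mathcal C$, and mark the second with tildes. Put

$$F=D^a(f*\tilde M-\tilde f*M),\qquad \tau=\Big|\int x(\tilde f-f)\Big|,\qquad q=s-a-2\ge0.$$

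By (C1) and (C2), $D^aM$ and $D^a\tilde M$ are measures of bounded total variation. Hence $F$ is a bounded function supported in an interval of length $2B$. For any $\Omega\ge2$, let

$$\eta=[F]_\Omega+\Omega^{-s},\qquad h=\eta^{2/(2s+1)},\qquad\kappa=h^{s-a},\qquad\eta_*=\min(\eta,\ \|F\|_{-q}+\kappa^2).$$

**Proposition 1.** *For every $\Omega\ge2$,*

$$\|\tilde M-M\|_{L^2[x_0+\varepsilon,\,x_1-\varepsilon]}\le C(\eta+\tau),\qquad\|\tilde M-M\|_{-s}\le C(\eta_*+\tau).$$

*Proof.* Both bounds are trivial unless $\eta$ and $\tau$ are below a small constant, so we assume that they are. Then $\kappa^2\le\eta$, because $s\ge2a+1$.

Translate each structure so that its left endpoint is 0. This only translates $F$. The supports become $[0,b]$ and $[0,\tilde b]$, with $1/B\le b,\tilde b\le B$. We shall prove the first bound on the interiors of both supports, so by symmetry we may assume $\tilde b\le b$.

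Subtract $\theta(0)$ from $\theta$ and $\tilde\theta$, and subtract $r(0)$ from $r$ and $\tilde r$. This applies one linear map, bounded together with its inverse, to $M$, $\tilde M$ and $F$. Now $\theta(0)=0$, $r(0)=0$, and

$$D^aM=\alpha e_0\delta_0+\mu,\qquad\mu=M^{(a)}1_{[0,b]}\,dx+\nu\delta_b, \tag{A.1}$$

where $\alpha=f^{(a-1)}(0)$ and $\nu=-f^{(a-1)}(b)\{1,\theta(b),r(b),\theta(b)r(b)\}$.

**Step 1: factorization near the endpoint.** We work on $J=[0,1/(2B)]$. There $D^af$ has a convolution inverse $\alpha^{-1}\delta_0+g_0$, where the Volterra resolvent $g_0$ is bounded in $C^{s-a}$. Put $k=(\alpha^{-1}\delta_0+g_0)*D^a\tilde f$. Then $k=k_0\delta_0+\ell$, with $k_0$ and the function $\ell$ bounded, and $k*f=\tilde f$ on $J$. The remainder $R=\tilde M-k*M$ satisfies $D^af*R=F$, so

$$R=\alpha^{-1}F+g_0*F. \tag{A.2}$$

If $g\in C^{s-a}$, $G\in C^s$ and $G=O(x^{a-1})$, then $g*G\in C^s$, because $(g*G)^{(a)}=G^{(a-1)}(0)g+g*G^{(a)}$. Thus $F$ is bounded in $C^s[0,1/B)$, $R$ is bounded in $C^s(J)$, and both are $O(x^{a-1})$. Lemma 1(1) and (2), applied to a cutoff of $F$, give

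$$\|F\|_{L^2(J)}+\|R\|_{L^2(J)}\le C\eta.$$

Comparison with Taylor polynomials on intervals of length $h$ then gives

$$\sup_J|R^{(l)}|\le C(h^{-l-1/2}\eta+h^{s-l})\le Ch^{s-l},\qquad0\le l\le s. \tag{A.3}$$

**Step 2: use of the common regression function.** For $v=(v_0,v_1,v_2,v_3)$ define

$$\lambda_x(v)=v_3-\tilde r(x)v_1-\theta(x)v_2+\theta(x)\tilde r(x)v_0.$$

Then $\lambda_x\{\tilde M(x)\}=0$ and $\lambda_x\{M(y)\}=f(y)\{\theta(y)-\theta(x)\}\{r(y)-\tilde r(x)\}$. Write $g[x,u]=\{g(x)-g(x-u)\}/u$, and set

$$\zeta=r-\tilde r,\qquad Z(x)=\lambda_x\{R(x)\},\qquad A_g(x)=\int_0^xu\,\ell(u)f(x-u)\,g[x,u]\,du.$$

Applying $\lambda_x$ to $\tilde M=k*M+R$ gives the first identity below. Components 0 and 2 of the same equation give the second:

$$\int_0^xu^2\ell(u)f(x-u)\,\theta[x,u]\,r[x,u]\,du=\zeta(x)A_\theta(x)-Z(x),\qquad\tilde f\zeta=A_r-R_2. \tag{A.4}$$

Let $I$ denote integration from 0, and let $V_l=I^a(u^l\ell)$ for $l=1,2$. For $\gamma\in C^{s-1}$, integrating by parts $a$ times and using (C2) gives

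$$\int_0^xu^l\ell(u)f(x-u)\gamma(x,u)\,du=\alpha\gamma(x,x)V_l(x)+\int_0^xV_l(u)\,(-\partial_u)^a\{f(x-u)\gamma(x,u)\}\,du. \tag{A.5}$$

Call an operator *regular* if it has the form $G\mapsto\gamma_0(x)G(x)+\int_0^x\Gamma(x,u)G(u)\,du$, with $\gamma_0$ and $\Gamma$ bounded in $C^q$. A regular operator is bounded on $L^2$, and it preserves any nondecreasing pointwise bound up to a constant. If it is scalar and $|\gamma_0|\ge c$, its inverse, given by the Volterra resolvent, is also regular.

Take the inner product of the first identity in (A.4) with $r'(0)$, and apply (A.5). The leading coefficient is $\alpha\theta(x)r'(0)^Tr(x)/x^2$. By (C2) it is bounded away from zero on a fixed neighborhood of 0, on which also $\tilde f(x)\ge cx^{a-1}$. On this neighborhood,

$$V_2=\mathcal V\{r'(0)^T(\zeta A_\theta-Z)\} \tag{A.6}$$

for a regular operator $\mathcal V$.

Let $K(x)=\sup_{0<y\le x}|V_1(y)|/y^{a-1}$. Since $\ell$ is bounded, $K(x)\le Cx^2$. By (A.5), $|A_\theta|+|A_r|\le Cx^{a-1}K(x)$. By (A.3) and Taylor's theorem, $|R|\le C\kappa x^{a-1}$. The second identity in (A.4) therefore gives

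$$|\zeta(x)|\le C\{K(x)+\kappa\}.$$

The first identity in (A.4) shows that $Z=O(x^{a+1})$. Using (A.3) again,

$$|Z(x)|\le C\min(h^s,\ h^{s-a-1}x^{a+1})=C\kappa\min(h^a,\ x^{a+1}/h).$$

Hence (A.6) yields

$$|V_2(x)|\le C\kappa\min(h^a,\ x^{a+1}/h)+Cx^{a+1}\{K(x)+\kappa\}.$$

The identity $V_2=xV_1-aIV_1$ says that $(x^{-a}IV_1)'=x^{-a-1}V_2$. Therefore

$$\frac{V_1(x)}{x^{a-1}}=\frac{V_2(x)}{x^a}+a\int_0^x\frac{V_2(u)}{u^{a+1}}\,du.$$

The last two displays give $K(x)\le C\kappa+CxK(x)$. Fix $\rho\le\min(\varepsilon/5,1)$ so small that $[0,6\rho]$ lies in the neighborhood above and $6C\rho\le1/2$. Then

$$|V_1|+|\zeta|\le C\kappa,\qquad|\zeta A_\theta|\le C\kappa^2\qquad\text{on }[0,6\rho]. \tag{A.7}$$

Let $\langle G\rangle=\sup|\int_0^\infty wG|$, where the supremum is over $w$ with $\|w\|_{C^q[0,\infty)}\le1$ that vanish on $[6\rho,\infty)$. Taking adjoints shows that regular operators are bounded for this seminorm. We have $\langle F\rangle\le C\eta$ by Step 1. We also have $\langle F\rangle\le C\|F\|_{-q}$, because $w$ can be extended to the left, where $F=0$. Thus (A.2), (A.6) and (A.7) give

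$$\|R\|_{L^2[0,6\rho]}+\|V_2\|_{L^2[0,6\rho]}\le C\eta,\qquad\langle R\rangle+\langle V_2\rangle\le C\eta_*. \tag{A.8}$$

**Step 3: the factor is almost a translation.** Let $\chi$ be smooth, equal to 1 up to $\rho$ and to 0 from $2\rho$. Let $\chi_1$ be smooth, equal to 1 up to $4\rho$ and to 0 from $5\rho$. Define, on the whole line,

$$k_1=k_0\delta_0+\chi\ell,\qquad N=\tilde M-k_1*M.$$

The function $N$ is supported in $[0,b+2\rho]$. On $[0,6\rho]$ it equals $R+\{(1-\chi)\ell\}*M$. The second term is a regular operator applied to $V_2$, as one sees from (A.5) with $\gamma(x,u)=u^{-2}\{1-\chi(u)\}(1,\theta,r,\theta r)(x-u)$. So (A.8) and the Sobolev embedding $H^s\subset C^q$ give

$$\|\chi_1N\|_2\le C\eta,\qquad\|\chi_1N\|_{-s}\le C\eta_*. \tag{A.9}$$

Put $c_0=\int dk_1$ and $c_1=\int u\,dk_1$. By (A.7), $c_1=(-1)^a\int V_1\chi^{(a)}=O(\kappa)$. Any $\psi\in C^s[0,2\rho]$ can be written as $\psi(0)+u\psi'(0)+u^2\psi_2(u)$, with $\psi_2\in C^{s-2}$. Since $\int u^2\ell\chi\psi_2=(-1)^a\int V_2(\chi\psi_2)^{(a)}$, (A.8) gives

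$$\int\psi\,dk_1=c_0\psi(0)+c_1\psi'(0)+O(\eta_*\|\psi\|_{C^s}). \tag{A.10}$$

In particular, $\tilde f=c_0f+N_0+O(\kappa+\eta)$ on $[3\rho,4\rho]$. There $\tilde f\ge c$ and $0\le f\le B$, so (A.9) implies $c_0\ge c$.

Let $d=c_1/c_0=O(\kappa)$ and $Q=k_1*M-c_0M(\cdot-d)$. Note that $d^2\le C\eta_*$. Apply (A.10) first with $\psi(u)=M(x-u)$ and then with $\psi(u)=e^{itu}$. This gives

$$\sup_{[3\rho,\,b-\rho]}|Q|\le C\eta,\qquad\|Q\|_{-s}\le C\eta_*. \tag{A.11}$$

**Step 4: propagation across the support.** Let $\chi_2$ be a smooth cutoff supported in $(3\rho,b-2\rho)$ and equal to 1 on $[4\rho,b-3\rho]$. We claim that

$$[\chi_2N]_\Omega\le C\eta,\qquad\|N\|_{-s}\le C\eta_*. \tag{A.12}$$

For a vector function $G$, put $TG=D^af*G-G_0*D^aM$. The operator $T$ commutes with convolution, $TM=0$, and $T\tilde M=F$. Hence $TN=F$. Recall that $[F]_\Omega\le\eta$ and $\|F\|_{-s}\le\eta_*$. The functions $N$, $Q$ and $F$ vanish outside a fixed bounded interval, so their multipliers can be truncated before Lemma 1(1) is applied.

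*The class $\mathcal C_1$.* We show that, for either norm in Lemma 1,

$$[G]\le C[TG]\quad\text{if $G\in L^2$ is supported in an interval of length }b-2\rho. \tag{A.13}$$

Applied to $G=(1-\chi_1)N$, for which $TG=F-T(\chi_1N)$, this proves (A.12) in view of (A.9).

We may take the interval to be $[0,b-2\rho]$. By (A.1),

$$TG=\alpha(G-e_0G_0)+(\nu_0G-\nu G_0)(\cdot-b)+H.$$

Here $|H^{\rm ft}(t)|\le C|G^{\rm ft}(t)|/(1+|t|)$, because $M^{(a)}1_{[0,b]}$ has bounded variation. The supports of the first two terms are at least $2\rho$ apart, so a cutoff separates them. Together these two terms control $G$, because $|\nu-\nu_0e_0|\ge c$ by (C3a). Absorbing the high frequencies of $H$ into the left side gives, for a fixed $t_1$,

$$[G]\le C[TG]+C\|G^{\rm ft}\|_{L^2[-t_1,t_1]}. \tag{A.14}$$

It remains to bound the last term by $C\|TG\|_{-s}$, uniformly over the class. If this were impossible, there would be a sequence of structures and functions with $\|G^{\rm ft}\|_{L^2[-t_1,t_1]}=1$ and $\|TG\|_{-s}\to0$. By (A.14) the functions are bounded in $\|\cdot\|_{-s}$. Along a subsequence they converge weakly, and their transforms converge locally uniformly. We may also assume that $(b,\alpha,\nu)$ converges and that $M^{(a)}1_{[0,b]}$ converges in $L^1$. The limit is a nonzero distribution $G$, supported in $[0,b-2\rho]$, that satisfies

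$$P_0\,G^{\rm ft}=G_0^{\rm ft}P,\qquad P(t)=\alpha e_0+\nu e^{itb}+o(1).$$

Here $P$ is entire, and the expansion holds as $|t|\to\infty$ in horizontal strips.

By (C3a), $\nu_0\ne0$, so the zeros of $\alpha+\nu_0e^{itb}$ form a horizontal progression with step $2\pi/b$. By Rouché's theorem, $P_0$ has a zero near each distant term of the progression. At these zeros $P$ tends to $\alpha(e_0-\nu/\nu_0)\ne0$, so $G_0^{\rm ft}$ vanishes there. Thus $G_0^{\rm ft}$ has at least $by/\pi-O(1)$ zeros in the disc $|t|\le y$.

On the other hand, after centering the support,

$$\log|G_0^{\rm ft}(t)|\le(b/2-\rho)|{\rm Im}\,t|+O\{\log(2+|t|)\}.$$

If $G_0\ne0$, Jensen's formula gives $by/\pi\le(b-2\rho)y/\pi+O(\log y)$, which fails for large $y$. So $G_0=0$, and then $G=0$. This contradiction proves (A.13).

*The class $\mathcal C_2$.* By (A.7), $|\tilde r(0)|\le C\kappa$. By (C3b) we can therefore extend $\theta$ and $\tilde r$ to the right, with bounded $C^s$ norms, so that $|\theta(x-d)|\ge c$ and $|\tilde r(x)|\ge c$ for all $x\ge3\rho$. For such $x$ define the linear functional

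$$w_x(v)=\frac{\tilde r(x)^T\{v_3-\tilde r(x)v_1-\theta(x-d)v_2+\theta(x-d)\tilde r(x)v_0\}}{\theta(x-d)\,|\tilde r(x)|^2}.$$

It satisfies $w_x(e_0)=1$, and it annihilates both $\tilde M(x)$ and $M(x-d)$. Hence it annihilates $(N+Q)(x)$. Writing $N^\circ=N-e_0N_0$, we obtain

$$N_0=\chi_1N_0-(1-\chi_1)\,w(Q+N^\circ),\qquad\alpha N^\circ=F-\mu_0*N+N_0*\mu. \tag{A.15}$$

The second equation is $TN=F$.

For $y\le\infty$ and $z>0$, let $p(G)$ be the infimum of $[e^{-zx}\bar G]$ over all $\bar G$ that agree with $G$ on $(-\infty,y)$. The multiplier bound of Lemma 1(1) holds for $p$, with a constant free of $z$. Since $\mu$ is supported on the positive half-line, convolution with $\mu$ multiplies $p$ by at most $C\int e^{-zx}d|\mu|\le C(z^{-1}+e^{-z/B})$. For a fixed large $z$, the convolution terms in (A.15) can thus be absorbed into the left side. This gives

$$p(N)\le C\big[p(F)+p(\chi_1N)+p\{(1-\chi_1)Q\}\big].$$

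Use this first with $[\cdot]_\Omega$ and $y=b-\rho$, and then with $\|\cdot\|_{-s}$ and $y=\infty$. By Lemma 1(1), the exponential weight changes the norms of functions supported in a fixed interval only by constant factors. So (A.9) and (A.11) give (A.12).

**Step 5: location.** We have $\tilde M-c_0M(\cdot-d)=N+Q$. On the support of $\chi_2$ this function is bounded in $C^s$, except possibly for a break at $\tilde b$. By (A.11), (A.12) and Lemma 1(2),

$$\|\tilde M-c_0M(\cdot-d)\|_{L^2[4\rho,\,b-3\rho]}\le C\eta,\qquad\|\tilde M-c_0M(\cdot-d)\|_{-s}\le C\eta_*.$$

Test component 0 of the second bound against smooth cutoffs of $1$ and $x$. This gives $c_0=1+O(\eta_*)$ and $\int x\tilde f=\int xf+d+O(\eta_*)$. In the original coordinates it follows that

$$\tilde x_0+d-x_0=O(\eta_*+\tau).$$

A translation of this size changes $M$ by $O(\eta_*+\tau)$, both in $\|\cdot\|_{-s}$ and uniformly away from the endpoints. Finally, $|\tilde x_0-x_0|<\rho$, so $[\tilde x_0+4\rho,\ \tilde x_0+b-3\rho]$ contains the $\varepsilon$-interiors of both supports. ∎

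### A.3 Proof of Theorem 1

We first show that $E\|\Phi_n-\Phi\|_*^2\le C/n$. Each entry of $\Phi_n-\Phi$ has the form $n^{-1}\sum_l\xi_l(t)$. Here $\xi_l(t)$ is the centered version of $V_le^{itW_l}$, the pairs $(V_l,W_l)$ are independent, $E(V_l^2\mid W_l)\le B$, and $W_l$ has a density bounded by $B^2$.

Expand $\Omega^{-1}\int_{-\Omega}^\Omega|n^{-1}\sum_l\xi_l|^2$. For all $\Omega$, the diagonal terms sum to at most $2n^{-2}\sum_l(|V_l|+E|V_l|)^2$, which has mean $O(n^{-1})$. The other terms form a degenerate U-statistic. Its kernel is the doubly centered version of

$$2V_lV_{l'}\,\frac{\sin\{\Omega(W_l-W_{l'})\}}{\Omega(W_l-W_{l'})},$$

which has second moment at most $C/\Omega$. The U-statistic therefore has standard deviation at most $Cn^{-1}\Omega^{-1/2}$. These bounds are summable over $\Omega=1,2,4,\dots$. The supremum over all $\Omega\ge1$ is at most twice the dyadic supremum, so the claim follows.

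Now let the second structure in A.2 be the estimator, and put

$$\Delta_n=\|\tilde\Phi-\Phi\|_*+\tau+n^{-1/2}.$$

The true structure is a candidate in (2), and $E(W_{i1})=\int xf$. Hence $E\Delta_n^2\le C/n$.

Since $\tilde\Phi_0\tilde M^{\rm ft}=\tilde f^{\rm ft}\tilde\Phi$, we have

$$\phi F^{\rm ft}=(-it)^a\{(\Phi_0-\tilde\Phi_0)\tilde M^{\rm ft}-\tilde f^{\rm ft}(\Phi-\tilde\Phi)\}.$$

The function $t^a\tilde M^{\rm ft}$ is bounded, so

$$|\phi(t)F^{\rm ft}(t)|\le C|\tilde\Phi(t)-\Phi(t)|. \tag{A.16}$$

Only the true $\phi$ appears on the left. This is why no lower bound on the fitted characteristic function is needed.

*Part (1).* Let $\Omega'=(s+1)\Omega+1$. Apply Lemma 1(3) with

$$S=\{|t|\ge(s+1)\Omega\}\cup\{|\phi|\ge\underline\phi(\Omega')\}.$$

With (A.16), this gives

$$\eta\le C\{\Delta_n\Omega^{1/2}/\underline\phi(\Omega')+\Omega^{-s}\}. \tag{A.17}$$

Also $f(\tilde\theta-\theta)=(\tilde M_1-M_1)-\tilde\theta(\tilde f-f)$, and $\tilde\theta$ is bounded. Proposition 1 therefore gives $L\le C(\eta+\tau)^2$. Taking expectations proves the bound in (3) at $\Omega'$, for every $\Omega'\ge2s+3$. For smaller values the bound is trivial, since the loss is bounded.

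*Part (2).* We may assume that $n$ is large. We may also assume $\Delta_n\le n^{-1/4}$, because the complementary event has probability $O(n^{-1/2})$. Translate $F$ so that it is supported in $[0,2B]$.

With $t_0=B^{-1/2}$, the variance bound gives $|\phi|\ge1/2$ on $[-t_0,t_0]$. Since $F^{\rm ft}$ is Lipschitz, (A.16) implies that $|F^{\rm ft}|\le C\Delta_n^{2/3}\le Cn^{-1/6}$ on this interval.

Let $p=\lfloor\log n/(12\log\log n)\rfloor$ and $A=p/(8eB)$. The Taylor polynomial of $F^{\rm ft}$ of degree $p-1$ has error at most $C(2B|t|)^p/p!$. By Chebyshev's inequality for polynomials, its maximum modulus on $[-A,A]$ is at most $(2A/t_0)^p$ times its maximum modulus on $[-t_0,t_0]$. Therefore

$$\sup_{|t|\le A}|F^{\rm ft}(t)|\le Cn^{-1/6}(2A/t_0)^p+C(4BA)^p/p!\le C(n^{-1/12}+2^{-p}).$$

Taking $\Omega=A/(s+1)$ gives $\eta\le Cp^{-s}$, and Proposition 1 completes the proof.

*Part (3).* If two structures give the same bivariate distributions, then $\tau=0$, and (A.16) shows that $F^{\rm ft}$ vanishes near 0. Since $F^{\rm ft}$ is entire, $F=0$. Letting $\Omega\to\infty$ in Proposition 1 gives $\tilde M=M$. The zeros of $f^{\rm ft}$ are isolated, so $\tilde\phi=\phi$. ∎

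### A.4 Proof of Theorem 2

On $[0,1]$ take $f\propto\{x(1-x)\}^{a-1}$, $f_j=(x+1/2)f$ for $j\ge2$, and $\theta_0=1/4+x/2$. Let $\psi\ne0$ be smooth and supported in $(0,1)$. Put $\psi_l(x)=ch^s\psi\{(x-y_l)/h\}$, where the intervals $(y_l,y_l+h)$ are disjoint subsets of $[1/4,3/4]$ and their number is of order $1/h$. For $|\xi_l|\le1$ let

$$\theta_\xi=\theta_0+\sum_l\xi_l\psi_l/f.$$

If $c$ is small and $B$ is large, these structures lie in $\mathcal C_1\cap\mathcal C_2$, and $1/4\le\theta_\xi\le3/4$.

Let $P_U$ be the error distribution, and let $p_j=f_j*P_U$. If two of these regression functions differ by $G$, the $\chi^2$ divergence for one observation from wave $j$ is at most

$$C\int\{(Gf_j)*P_U\}^2/p_j. \tag{A.18}$$

*Part (1).* Choose $\psi$ with vanishing moments of orders $0,\dots,p$, where $p>\beta$. Let $G=2\psi_l/f$. Since $f_j/f$ is linear, the moments of $Gf_j$ of order less than $p$ vanish. Plancherel's identity gives

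$$\|(Gf_j)*P_U\|_2^2\le Ch^{2s+2\beta+1}.$$

The convolution is supported in ${\rm supp}(P_U)+[1/4,3/4]$. On any bounded part of this set, $p_j$ is bounded below, because $p_j(w)\ge cP_U[w-7/8,\,w-1/8]$. For large $|w|$, regular tails and Taylor's theorem give $|(Gf_j)*P_U(w)|\le Ch^{s+p+1}g(w)$ and $p_j(w)\ge cg(w)$. So (A.18) is $O(h^{2s+2\beta+1})$.

Take $h=n^{-1/(2s+2\beta+1)}$. Sign vectors $\xi$ that differ in one coordinate then give samples with bounded Kullback–Leibler divergence, and regression functions whose distance in the loss $L$ is of order $h^{2s+1}$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathcal R_n\ge ch^{2s}$.

*Part (2).* We use moment matching, as in Wu and Yang (2020). Take $2p+2$ intervals of length $h=1/(4p+4)$. Consider the polytope of $\xi\in[-1,1]^{2p+2}$ for which $\sum\xi_l\psi_l$ has vanishing moments of orders $0,\dots,p$. An extreme point has at least $p+1$ coordinates equal to $\pm1$. For this $\xi$, $L(\theta_\xi,\theta_0)\ge cp^{-2s}$.

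Let $G=\theta_\xi-\theta_0$, let $g$ be the $N(0,\sigma_u^2)$ density, and let $\bar x_j$ be the mean of $f_j$. Jensen's inequality gives $p_j(w)\ge cg(w-\bar x_j)$. By the Hermite expansion, (A.18) is at most

$$C\sum_{l\ge p}\frac{\{\int(x-\bar x_j)^lGf_j\,dx\}^2}{\sigma_u^{2l}\,l!}\le C\sum_{l\ge p}\frac{\sigma_u^{-2l}}{l!}.$$

This is $O(1/n)$ for $p=\lceil2\log n/\log\log n\rceil$. The two samples then have bounded Kullback–Leibler divergence, and the two-point method gives $\mathcal R_n\ge cp^{-2s}$. ∎

### A.5 Proof of Theorem 3

We use the notation of A.3. The assumption on $s$ gives $q>\beta+1/2$. For small $c$, the set $S=\{t:|\phi(t)|\ge c(1+|t|)^{-\beta}\}$ satisfies the condition of Lemma 1(3). By (A.16) and a dyadic decomposition,

$$\|F\|_{-q}^2\le C\int|\tilde\Phi-\Phi|^2(1+|t|)^{2\beta-2q}\,dt\le C\Delta_n^2\sum_{l\ge0}2^{l(1+2\beta-2q)}\le C\Delta_n^2.$$

Suppose that $\Delta_n$ is small, and take $\Omega=\Delta_n^{-2/(2s+2\beta+1)}$ in (A.17). Then $\eta\le C\Omega^{-s}$, and

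$$\kappa^2\le C\Omega^{-4s(s-a)/(2s+1)}\le C\Omega^{-(2s-2a-1)}\le C\Omega^{-(s+\beta+1/2)}=C\Delta_n.$$

Proposition 1 now gives $\|\hat M-M\|_{-s}\le C\Delta_n$. This bound is trivial when $\Delta_n$ is not small.

Part (1) follows on cutting $\psi$ off outside a neighborhood of the two supports. For part (2), apply the bound to cutoffs of $x-x_0$ and $(x-x_0)^2$. The variances of $\hat f_1$ and $f_1$ then differ by $O(\Delta_n)$. Finally, ${\rm var}(W_{i1})={\rm var}(X_{i1})+\sigma_u^2$, and the sample variance has mean squared error $O(n^{-1})$. ∎

### A.6 Proof of Theorem 4

*Part (1).* Let $\theta(x)=1/4+x/2+\sin(2\pi x)/(2\pi)$. On $[0,1]$ we have $1/4+x/4\le\theta(x)\le3/4$. Both components of $G=(1,\theta)1_{[0,1]}$ are orthogonal to $e^{\pm2\pi ix}$. Hence

$$P(x)=(2\pi)^{-1}\int_0^x\sin\{2\pi(x-y)\}\,G(y)\,dy$$

is supported in $[0,1]$ and satisfies $P''+4\pi^2P=G$. Let $g$ be the standard logistic density, for which $|g''|\le g$. For $t\ge0$ put

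$$G_t=4\pi^2\{P+P''/(4\pi^2+t)\},\qquad g_t=g+g''/(4\pi^2+t).$$

Each $g_t$ is a symmetric probability density, and $G*g_t=G_t*g_0$.

Write $G_t=\bar f_t\cdot(1,\theta_t)$. The density $\bar f_t$ is proportional to $4\pi^2+t(1-\cos2\pi x)$, so it is symmetric about $1/2$. As $t\to0$, $\theta_t\to\theta$ in $C^s[0,1]$. For $t>0$ we have $\theta_t\ne\theta$, because $P_1-\theta P_0\sim-\theta'(0)x^3/3$ as $x\downarrow0$.

Split $\bar f_t$ into the wave densities $(3/2-x)\bar f_t$ and $(1/2+x)\bar f_t$. For small $t>0$, the structures built from $(G,g_t)$ and from $(G_t,g_0)$ belong to $\mathcal C_1\cap\mathcal C_2$. For a binary response, the identity $G*g_t=G_t*g_0$ says that their pooled distributions coincide.

*Part (2).* We use the periodic perturbation from Stieltjes' example for the lognormal moment problem. Let $h_0$ be the standard normal density, and let $h_1(x)=h_0(x)(1+\tfrac12\sin x)$, which has mean $\bar\xi=e^{-1/2}/2$. For integer $j$, both satisfy

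$$h_l(x-2\pi j)=e^{2\pi jx-2\pi^2j^2}h_l(x).$$

At wave $j$, let $Y$ be binary with odds $e^{2\pi^2(2j+1)}$, and let

$$W=2\pi(j+Y)+\xi_0+\xi_1.$$

Here $\xi_l$ has density $h_l$, the variables $Y$, $\xi_0$ and $\xi_1$ are independent, and different waves are independent.

If $U=\xi_0$ and $X=W-U$, the odds of $Y=1$ given $X=x$ are $e^{2\pi x}$ at every wave. If instead $U=\xi_1-\bar\xi$, they are $e^{2\pi(x-\bar\xi)}$ at every wave. Both choices satisfy (1), and in both cases $f_{j+1}/f_j$ is proportional to $e^{2\pi x}$. ∎
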